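# Active Learning for Optimal Generalization with Missing Sample Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $\mu$-dimensional model whose reproducing kernel equals $r$ on the diagonal. Sugiyama and Ogawa proved that unbiased learning from $M$ sample points has generalization error at least $\sigma^2\mu^2/(rM)$, with equality exactly for tight frames. We extend this theorem to the case where only a random subset of $n$ sample values is obtained. For every design, the bound is multiplied by $(M-\mu+1)/(n-\mu+1)$. We determine all cases of equality and show that the bound is sharp within a factor $1+2/\sqrt{n-\mu}$. For independent losses and regularized learning, we prove that no design of any size does better than Wachter's MANOVA law. This establishes the asymptotic form of a conjecture on the superiority of equiangular tight frames. We also give a necessary and sufficient condition for asymptotic optimality. For lattice sampling in trigonometric polynomial models, it is a condition on the additive energy of the frequency set.

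**Keywords:** active learning, generalization capability, missing sample values, tight frames, MANOVA law, trigonometric polynomial space.

## 1 Introduction

In supervised learning, an unknown function is estimated from noisy values at finitely many points. Choosing these points to make the error small is called *active learning*. Sugiyama and Ogawa [18] studied this problem in reproducing kernel Hilbert spaces with constant kernel diagonal. Their main theorem gives a lower bound on the generalization error, attained exactly when the sampling functions form a tight frame. It presupposes that every planned measurement succeeds. In this paper, some measurements fail at random after the design has been fixed.

Earlier work on such losses falls into two groups. The first treats *a few losses* exactly. Equal-norm tight frames minimize the mean squared error for one loss [6]. Among such frames, equiangular ones are optimal for two losses under a worst-case criterion [11], and three losses are studied in [10].

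The second group treats *a fixed proportion of losses*. Haikin, Zamir, Gavish and Mixon observed that random subsets of equiangular tight frames follow Wachter's MANOVA law, and conjectured that no other frames perform better [7][8]. Convergence to this law was proved under incoherence hypotheses [13][12]. To our knowledge, the comparison with arbitrary frames has rested on numerical evidence and on bounds for moments of order at most four [9], which do not determine the generalization error.

We prove lower bounds for all designs and any number of losses, and characterize the designs that attain them. The closest argument is due to Mourtada [14], who bounded the risk of least squares with independent inputs by leaving one point out and applying Jensen's inequality. His argument adapts to designs that are already tight. Our main new tool, Lemma 1, covers the designs that are not tight.

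Section 2 formulates the problem. Section 3 states the main results and explains their mechanism. Section 4 treats trigonometric polynomial models, and Section 5 gives examples.

## 2 Formulation of supervised learning with missing values

This section extends the setting of [18] to incomplete samples.

### 2.1 Sampling operators

Let $H$ be a $\mu$-dimensional reproducing kernel Hilbert space of complex functions on $\mathcal D$, whose kernel satisfies

$$K(x,x)=r>0\quad\text{for all }x\in\mathcal D. \tag{1}$$

A *design* is a list $x_1,\dots,x_M$ of points of $\mathcal D$, where $M\ge\mu$. Put $\psi_i=K(\cdot,x_i)$. We write $\psi^*$ for the functional $\langle\cdot,\psi\rangle$, so that $\psi_i^*f=f(x_i)$. The sample values are $y_i=f(x_i)+\epsilon_i$, where $f\in H$ and the noise has mean zero and covariance $\sigma^2I_M$ with $\sigma>0$.

Only the values with indices in a random set $S\subset\{1,\dots,M\}$ are obtained. This set is independent of $f$ and of the noise. Define

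$$Af=(f(x_i))_{i=1}^M,\quad A_Sf=(f(x_i))_{i\in S},\quad G=A^*A,\quad G_S=A_S^*A_S=\sum_{i\in S}\psi_i\psi_i^*,$$

and put $a=rM/\mu$ and $\gamma=\mu/M$. Then $\operatorname{tr}G=a\mu$. A design is *tight* if

$$G=aI. \tag{2}$$

This is the optimality condition of [18]. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\|\cdot\|_1$ for the trace norm, and $\dagger$ for the Moore–Penrose inverse.

### 2.2 Generalization measures and learning methods

We consider two models of loss.

**(F) Fixed number of losses.** The set $S$ is uniform among the subsets of size $n$, where $\mu\le n\le M$. The best unbiased linear learning operator is $A_S^\dagger$. Its generalization error is

$$J_G=\mathrm E\|\hat f-f\|^2=\sigma^2\,\mathrm E\operatorname{tr}G_S^{-1}.$$

We put $J_G=\infty$ if some $G_S$ is singular.

**(I) Independent losses.** Each index belongs to $S$ independently with probability $p\in(0,1)$. Put $q=1-p$. Since $S$ may be small, we allow bias. Let $f$ be random with mean zero and covariance $(\sigma^2/\lambda)I$, where $\lambda>0$, and let it be uncorrelated with the noise. The best linear learning operator is $(G_S+\lambda I)^{-1}A_S^*$. Its generalization error is

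$$J_\lambda=\sigma^2\,\mathrm E\operatorname{tr}(G_S+\lambda I)^{-1}.$$

## 3 Active learning for optimal generalization

We now bound these errors over all designs. Cited tools are stated in Appendix A, and the proofs are given in Appendix B.

### 3.1 Necessary and sufficient condition for a fixed number of losses

**Theorem 1** *In model (F), every design satisfies*

$$J_G\ \ge\ J_G^*:=\frac{\sigma^2\mu^2}{rM}\cdot\frac{M-\mu+1}{n-\mu+1}. \tag{3}$$

*Equality holds if and only if the design is tight and $\det G_S$ is the same for all $S$ of size $n$. For $\mu\ge2$ and $k=M-n$ losses, this condition takes the following form.*

1. *For $k\le1$: the design is tight.*
2. *For $k=2$: the design is tight and equiangular, that is, $|K(x_i,x_j)|$ is constant for $i\ne j$.*
3. *For $k=3$: the design is tight and equiangular, $M=2\mu$, and $K(x_i,x_j)K(x_j,x_l)K(x_l,x_i)$ is purely imaginary for all distinct $i,j,l$.*
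4. *For $k\ge4$: the condition never holds.*

The case $n=M$ is Theorem 1 of [18], and $n=M-1$ is the result of [6]. Applying [18] to each $S$ separately gives only $\sigma^2\mu^2/(rn)$, which can be smaller than $J_G^*$ by a factor of order $\mu$.

The ratio $(M-\mu+1)/(n-\mu+1)$ also occurs in [2], as an upper bound for a well-chosen subset. The combinatorial argument behind Items 3 and 4 is close to those of [10][1].

Theorem 1 also bounds the error of passive learning.

**Corollary 1** *If $n\ge\mu$ sample points are drawn independently from any one distribution on $\mathcal D$, the expected error of unbiased learning is at least $\sigma^2\mu^2/(r(n-\mu+1))$.*

When the norm of $H$ is the $L^2$ norm of the sampling distribution, this is the bound of [14]. Corollary 1 requires no relation between the two.

Although equality in (3) is rare, the bound is nearly attained, uniformly in the parameters.

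**Theorem 2** *Let $H$ be the space of linear functions on the sphere of radius $\sqrt r$ in $\mathbf C^\mu$, with the Euclidean norm of the coefficients. For all $\mu<n\le M$, there is a design with*

$$J_G\le\Bigl(1+\frac2{\sqrt{n-\mu}}\Bigr)J_G^*.$$

### 3.2 Mechanism of the lower bound

We treat both models together, putting $\lambda=0$ in model (F). Define

$$R_S=(G_S+\lambda I)^{-1},\qquad B=\mathrm E R_S,\qquad t_i=\psi_i^*R_S\psi_i\quad(i\notin S).$$

Thus $\sigma^2t_i$ is the mean squared error of the prediction at a lost point. Put $s=\mu-\lambda\operatorname{tr}B$, and define $\tau$ and $c$ by

$$
\begin{aligned}
\text{(F):}\quad&\tau=\frac{\mu}{n-\mu+1},& c&=\frac{M-\mu+1}{n-\mu+1},\\
\text{(I):}\quad&\tau=\frac{s}{pM-s},& c&=\frac{M-s}{pM-s}.
\end{aligned}
$$

The proof below shows that $s<pM$ in model (I). Finally, let

$$F=G+c\lambda I,\qquad V=\mathrm E\sum_{i\notin S}\frac{(t_i-\tau)^2}{1+t_i}.$$

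**Lemma 1** *Let $\psi_1,\dots,\psi_M$ be arbitrary elements of $H$. In model (F), assume that $n<M$ and that every $G_S$ is invertible. Then*

$$\operatorname{tr}(BF)=c\mu+V, \tag{4}$$

$$\bigl\|B^{-1/2}(BF-cI)F^{-1/2}\bigr\|_2^2\le V, \tag{5}$$

*and consequently*

$$\operatorname{tr}(B^{-1}F^{-1})\le\mu/c. \tag{6}$$

For a tight design, $F$ is scalar, and (4) already bounds $\operatorname{tr}B$. The excess error then measures how unevenly the lost values are predicted.

For other designs, (4) does not suffice, because unequal eigenvalues of $BF$ might reduce the error. Inequality (5) shows that their spread is paid for by the same quantity $V$. As a result, even their harmonic mean is at least $c$.

### 3.3 Necessary and sufficient condition for independent losses

Put $z=\lambda/a$ and

$$\phi(\ell)=(\gamma-\ell)(p-\ell)-z\ell(1-\ell).$$

This convex quadratic is positive at $0$ and negative at $\min(p,\gamma)$. Let $\ell_*$ be its unique root between these points.

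**Theorem 3** *In model (I), every design satisfies, for every $\lambda>0$,*

$$J_\lambda\ \ge\ J_\lambda^*:=\frac{\sigma^2(\mu-M\ell_*)}{\lambda}. \tag{7}$$

The inequalities (3) and (7) use (1) only through $\sum_iK(x_i,x_i)=rM$.

The value $J_\lambda^*$ is exactly the error given by the MANOVA law $\nu_{\gamma,p}$ of Proposition 3. This has the following consequences.

**Corollary 2**

1. *In model (I) with $\gamma<1$, every design and every continuous operator monotone function $g$ on $[0,\infty)$ satisfy*
$$\mathrm E\operatorname{tr}g(G_S/a)\le\mu\int g\,d\nu_{\gamma,p}.$$
2. *In model (F), let $M\to\infty$, $\mu/M\to\gamma_0$ and $n/M\to p$, with distinct $\gamma_0,p\in(0,1)$. Put $u=\min(p,\gamma_0)$. Let $\eta_S$ be the sum of the reciprocals of the $\min(n,\mu)$ largest eigenvalues of $G_S/a$. For any designs and any $\varepsilon>0$,*
$$\Pr\Bigl(\frac{\eta_S}M\ge\frac{u(1-u)}{|p-\gamma_0|}-\varepsilon\Bigr)\to1.$$

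Item 1 includes the capacity functional $g(t)=\log(1+bt)$ with $b>0$. The constant in Item 2 is the noise amplification of the MANOVA law. Thus no sequence of frames improves on that law under either criterion, which is the asymptotic form of the conjecture in [7][8].

We next determine when (7) is asymptotically attained.

**Theorem 4** *Fix $p\in(0,1)$. Consider a sequence of spaces and designs with $G$ invertible, $M\to\infty$ and $\mu/M\to\gamma_0\in(0,1)$. Let $P=AA^\dagger$. The following conditions are equivalent.*

1. *$J_{az}/J^*_{az}\to1$ for some fixed $z>0$.*
2. *$J_{az}/J^*_{az}\to1$ for every fixed $z>0$.*
3. *The designs satisfy*
$$\frac1M\|G/a-I\|_1\to0\qquad\text{and}\qquad\frac1M\sum_{i\ne j}|P_{ij}|^4\to0. \tag{8}$$

The first part of (8) is the condition of [18] in approximate form. The second is the additional requirement caused by the losses. For tight designs, $P_{ij}=K(x_i,x_j)/a$, and the same sum of fourth powers appears in the moment bound of [9].

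By the continuity theorem for Stieltjes transforms, Item 2 means that the mean eigenvalue distribution of $G_S/a$ tends to $\nu_{\gamma_0,p}$. Hence (8) is necessary and sufficient for the limit law, for which [13][12] give sufficient conditions.

## 4 Optimal design of sample points in trigonometric polynomial spaces

We now apply the two optimality conditions to trigonometric polynomials.

### 4.1 Trigonometric polynomial spaces

Let $\Lambda\subset\mathbf Z^L$ have $\mu$ elements. Let $H_\Lambda$ be the span of $\exp(\mathrm i\,\omega\cdot x)$, $\omega\in\Lambda$, with the normalized $L^2$ inner product on the torus. Then

$$K(x,x')=\sum_{\omega\in\Lambda}\exp(\mathrm i\,\omega\cdot(x-x')),\qquad r=\mu,\qquad a=M.$$

Suppose that $h\in\mathbf Z^L$ makes the residues $\omega\cdot h \bmod M$ distinct, and denote the set of these residues by $\bar\Lambda$. By orthogonality of the characters of $\mathbf Z/M\mathbf Z$, the lattice design

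$$x_j=2\pi jh/M \pmod{2\pi},\qquad j=1,\dots,M, \tag{9}$$

is tight.

### 4.2 Optimal design of sample points

The set $\bar\Lambda$ is a *difference set* if every nonzero residue occurs equally often as a difference of two of its elements. Its *additive energy* $\mathcal E$ is the number of quadruples in $\bar\Lambda^4$ with $b_1+b_2\equiv b_3+b_4 \pmod M$.

**Theorem 5**

1. *For $2\le\mu\le n=M-2$, the design (9) attains (3) if and only if $\bar\Lambda$ is a difference set.*
2. *Let $M\to\infty$ and $\mu/M\to\gamma_0\in(0,1)$, and fix $p$ and $z$. The designs (9) satisfy $J_{Mz}/J_{Mz}^*\to1$ if and only if $\mathcal E/M^3\to\gamma_0^4$.*
3. *In the same limit, if $L=1$ and $\Lambda=\{-N,\dots,N\}$, no sequence of designs satisfies $J_{Mz}/J_{Mz}^*\to1$.*

Item 1 uses the known correspondence between difference sets and equiangular tight frames [21]. The quadratic residues modulo primes $M\equiv3\pmod4$ satisfy the conditions of both Items 1 and 2. Hence Theorem 3 is asymptotically sharp within trigonometric polynomial models.

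## 5 Examples

Let $\sigma^2=1$, $\mu=3$, $M=7$ and $n=5$, and use equally spaced sample points. Applying [18] to each surviving set gives the lower bound $3/5$, whereas Theorem 1 gives $5/7$. The frequency set $\{1,2,4\}$ attains $5/7$. The set $\{-1,0,1\}$ does not, although both designs are tight.

For any trigonometric polynomial model with $\mu=100$, $M=200$ and $n=120$, the two lower bounds are $5/6\approx0.83$ and $101/42\approx2.40$.

## 6 Conclusion

We extended the optimality theorem of [18] to any number of randomly missing sample values and determined all cases of equality. For independent losses, we showed that the MANOVA law bounds the performance of every design, and we characterized the designs that approach it.

For four or more losses, the exact minimum of $J_G$ remains undetermined. In particular, we do not claim that equiangular tight frames are exactly optimal at every finite size. For a fixed proportion of losses, our sharpness result within trigonometric polynomial models concerns $\lambda>0$ only.

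## A Known tools

Let $Z$ be a complex function of $S$ in model (I). Let $\partial_lZ$ be its change when the membership of $l$ in $S$ is reversed, and put $\Gamma(Z)=\sum_l|\partial_lZ|^2$. The Efron–Stein inequality gives the following.

**Proposition 1** [4] $\operatorname{Var}Z\le\frac12\mathrm E\,\Gamma(Z)$.

We also need a fourth-moment version. Let $\mathrm EZ=0$ and $\Gamma=\Gamma(Z)$. Proposition 1 applied to $|Z|^2$ gives

$$\operatorname{Var}|Z|^2\le\mathrm E(4|Z|^2\Gamma+\Gamma^2)\le\tfrac12\mathrm E|Z|^4+9\,\mathrm E\Gamma^2.$$

Moreover, $(\mathrm E|Z|^2)^2\le\frac14\mathrm E\Gamma^2$. Hence, for every $Z$,

$$\mathrm E|Z-\mathrm EZ|^4\le19\,\mathrm E\,\Gamma(Z)^2. \tag{10}$$

**Proposition 2** [19][5] *Let $\mu<n\le M$.*

1. *Independent standard complex Gaussian vectors $g_1,\dots,g_n\in\mathbf C^\mu$ satisfy $\mathrm E\operatorname{tr}(\sum_i g_ig_i^*)^{-1}=\mu/(n-\mu)$.*
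2. *Let $U$ be a Haar-distributed complex $M\times\mu$ isometry, let $U_S$ consist of $n$ fixed rows, and put $W=U_S^*U_S$. Then $W$ has $d=\min(\mu,M-n)$ eigenvalues $w_j$ in $(0,1)$, and the others equal $1$. The density of the $w_j$ is proportional to*
$$\prod_jw_j^{\,n-\mu}(1-w_j)^{|M-n-\mu|}\prod_{i<j}(w_i-w_j)^2.$$

**Proposition 3** [20][5] *Let $\gamma,p\in(0,1)$. As $M\to\infty$ with $\mu/M\to\gamma$ and $n/M\to p$, the eigenvalue distribution of $U_S^*U_S$ tends to a law $\nu_{\gamma,p}$ on $[0,1]$, called the MANOVA law. It has mean $p$ and satisfies*

$$\gamma\int\frac t{t+z}\,d\nu_{\gamma,p}(t)=\ell_*.$$

The last identity is the $S$-transform formula for two free projections of traces $\gamma$ and $p$ [15].

**Proposition 4** [3] *Every continuous operator monotone function on $[0,\infty)$ has the form $g(t)=g(0)+bt+\int_0^\infty\frac t{t+z}\,dm(z)$, with $b\ge0$ and a positive measure $m$.*

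## B Proofs of theorems and lemmas

### B.1 Lemma 1

For any function $\Phi$, counting pairs $(T,i)$ with $i\in T$ gives

$$\mathrm E\sum_{i\notin S}\Phi(S\cup\{i\},i)=\theta\,\mathrm E\sum_{i\in T}\Phi(T,i).$$

In model (F), $T$ is a uniform set of size $n+1$ and $\theta=(M-n)/(n+1)$. In model (I), $T$ has the law of $S$ and $\theta=q/p$.

The Sherman–Morrison formula [16] gives $R_{S\cup\{i\}}\psi_i=R_S\psi_i/(1+t_i)$. Since $R_TG_T=I-\lambda R_T$, both models satisfy

$$\mathrm E\sum_{i\notin S}\frac{R_S\psi_i\psi_i^*}{1+t_i}=\theta(I-\lambda B). \tag{11}$$

From $\sum_{i\notin S}\psi_i\psi_i^*=G-G_S$, we also have

$$\mathrm E\sum_{i\notin S}R_S\psi_i\psi_i^*=BG-(I-\lambda B). \tag{12}$$

Let $\bar k=\mathrm E(M-|S|)$. The trace of (11) gives

$$\mathrm E\sum_{i\notin S}\frac1{1+t_i}=\bar k-\theta s.$$

This is positive, so $s<pM$ in model (I). In both models, the definitions give $1+\tau=\bar k/(\bar k-\theta s)$ and $c=1+\theta(1+\tau)$. In particular,

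$$\mathrm E\sum_{i\notin S}\frac{t_i-\tau}{1+t_i}=0. \tag{13}$$

Subtract $1+\tau$ times (11) from (12). This centering, familiar from the resolvent method [17], yields

$$BF-cI=\sum_{i=1}^Mv_i\psi_i^*,\qquad v_i=\mathrm E\Bigl[\mathbf 1_{i\notin S}\frac{t_i-\tau}{1+t_i}R_S\psi_i\Bigr]. \tag{14}$$

The trace of (14) is $\mathrm E\sum_{i\notin S}t_i(t_i-\tau)/(1+t_i)$. By (13), this equals $V$, which proves (4).

Put $V_i=\mathrm E[\mathbf 1_{i\notin S}(t_i-\tau)^2/(1+t_i)]$. For $g\in H$ and $i\notin S$, positivity of $R_S$ gives $|g^*R_S\psi_i|^2\le t_i\,g^*R_Sg$. The Cauchy–Schwarz inequality therefore gives

$$|g^*v_i|^2\le V_i\,\mathrm E\Bigl[\mathbf 1_{i\notin S}\frac{|g^*R_S\psi_i|^2}{1+t_i}\Bigr]\le V_i\,g^*Bg.$$

Taking $g=B^{-1}v_i$, we obtain $\|B^{-1/2}v_i\|^2\le V_i$.

Let $X:\mathbf C^M\to H$ have columns $v_i$. Then $BF-cI=XA$ and $\|B^{-1/2}X\|_2^2\le V$. Since $A^*A\le F$, the operator $AF^{-1/2}$ is a contraction. This proves (5).

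Expanding the left side of (5) and using (4), we get

$$\operatorname{tr}(BF)-2c\mu+c^2\operatorname{tr}(B^{-1}F^{-1})\le\operatorname{tr}(BF)-c\mu,$$

which is (6). ■

### B.2 Theorem 1 and Corollary 1

For $n=M$, the assertions follow from the inequality of arithmetic and harmonic means for the eigenvalues of $G$, as in [18]. Let $n<M$.

**The bound.** We may assume that $J_G$ is finite. The eigenvalues of $B$, $F$ and $B^{-1}F^{-1}$ are positive. Apply the inequality of arithmetic and geometric means to each, and then use (6):

$$\frac{\operatorname{tr}B}\mu\cdot\frac{\operatorname{tr}F}\mu\ \ge\ (\det B\det F)^{1/\mu}\ \ge\ \frac\mu{\operatorname{tr}(B^{-1}F^{-1})}\ \ge\ c. \tag{15}$$

In model (F), $F=G$ has trace $rM$. Thus (15) is (3).

**Equality.** Equality in (15) forces $B$ and $G$ to be scalar, with $BG=cI$. Then $V=0$ by (4), so $t_i=\tau$ for all $S$ and all $i\notin S$. Now

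$$\det G_{S\cup\{i\}}=(1+t_i)\det G_S. \tag{16}$$

Hence two sets of size $n$ that differ by one exchange have the same determinant, and so all such sets do.

Conversely, let the design be tight and let $\det G_S$ be constant. Some $G_S$ is invertible, so the constant is positive. Fix $T$ of size $n+1$. By (16), the numbers

$$1-\psi_i^*G_T^{-1}\psi_i=\det G_{T\setminus\{i\}}/\det G_T,\qquad i\in T,$$

are equal. Their sum is $n+1-\mu$, so each is $1/(1+\tau)$. Thus $V=0$, and (4) gives equality in (3).

**Classification.** Let the design be tight and $\mu\ge2$. Then $Q=I_M-AA^*/a$ is a projection of rank $M-\mu\ge k$. Its diagonal entries are $\alpha=1-\gamma$, and its other entries are $-K(x_i,x_j)/a$. Write $Q_T$ for its principal submatrix on $T$. If $T$ is the complement of $S$, then $\det G_S=a^\mu\det Q_T$.

Equality therefore means that all principal minors of $Q$ of order $k$ coincide, in which case they are positive. Whenever $Q_T$ is invertible,

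$$\sum_{i\notin T}\det Q_{T\cup\{i\}}=(M-\mu-|T|)\det Q_T.$$

Indeed, $\det Q_{T\cup\{i\}}/\det Q_T$ is the squared distance of the $i$-th column of $Q$ from the span of the columns in $T$. These squared distances sum to $M-\mu-|T|$. It follows that the principal minors of each order below $k$ also coincide.

Order one imposes no condition. Order two says that $|Q_{ij}|$ equals a constant $b$ for $i\ne j$, and $b>0$ since $0<\alpha<1$. This proves Items 1 and 2.

Let $k\ge3$, so that $M\ge5$. Write $Q=\alpha I+b\Sigma$. After conjugating by a diagonal unitary matrix, we may assume $\Sigma_{1j}=1$ for $j\ge2$. The minors of order three coincide exactly when $\operatorname{Re}(\Sigma_{ij}\Sigma_{jl}\Sigma_{li})$ is constant over distinct triples. Write this constant as $\operatorname{Re}\zeta$ with $|\zeta|=1$. Then $\Sigma_{jl}\in\{\zeta,\bar\zeta\}$ for distinct $j,l\ge2$.

If $\zeta=\pm1$, then $Q$ has an eigenvalue of multiplicity $M-1$. This contradicts $\mu\ge2$ and $M-\mu\ge3$. So $\zeta$ is not real, and we define a tournament on $\{2,\dots,M\}$ by $j\to l$ when $\Sigma_{jl}=\zeta$. The $(1,j)$ entry of $Q^2=Q$ gives

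$$\sum_{l\ge2,\ l\ne j}\Sigma_{lj}=(1-2\alpha)/b. \tag{17}$$

The right side is real, so each vertex has equal indegree and outdegree. The tournament is therefore not transitive, and it contains a cyclic triple. This gives $\operatorname{Re}\zeta^3=\operatorname{Re}\zeta$, hence $\zeta=\pm\mathrm i$. Now (17) gives $\alpha=1/2$. The conditions of Item 3 are thus necessary. They are also sufficient, since they make all minors of order three equal.

Finally, write $\Sigma_{jl}=\mathrm i\,e_{jl}$ with $e_{jl}=\pm1$ for distinct $j,l\ge2$. The minor on $\{1,i,j,l\}$ is

$$\alpha^4-6\alpha^2b^2+b^4(e_{ij}+e_{jl}+e_{li})^2.$$

The last square is $9$ for a cyclic triple and $1$ for a transitive one. Every tournament on at least four vertices has a transitive triple, so both values occur. This proves Item 4.

For Corollary 1, draw $M$ independent points and apply (3) to them. A uniform subset of size $n$ is again an independent sample. Take expectations and let $M\to\infty$. ■

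### B.3 Theorem 2

By scaling, let $r=\sigma=1$. Every unit vector of $H$ is then a sampling function. Note that $J_G^*\ge\mu^2/n$. We bound the mean of $J_G$ for two random designs.

First, take $\psi_i=g_i/\|g_i\|$ with independent standard complex Gaussian $g_i$. The squared lengths $\|g_i\|^2$ have mean $\mu$ and are independent of the directions. Convexity of $X\mapsto\operatorname{tr}X^{-1}$ and Proposition 2 give

$$\mathrm EJ_G\le\frac{\mu^2}{n-\mu}\le\Bigl(1+\frac\mu{n-\mu}\Bigr)J_G^*.$$

This suffices when $\mu\le\sqrt{n-\mu}$.

Second, let $u_i^*$ be the rows of a Haar isometry $U$, and take $\psi_i=u_i/\|u_i\|$. Fix $S$, and put $W=U_S^*U_S$ and $Y=U_SU_S^*$. The operator $U_S^\dagger\operatorname{diag}(\|u_i\|)_{i\in S}$ is a left inverse of $A_S$. Since $A_S^\dagger$ is the left inverse of least Hilbert–Schmidt norm,

$$\operatorname{tr}G_S^{-1}\le\sum_{i\in S}Y_{ii}(Y^\dagger)_{ii}.$$

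The law of $Y$ is invariant under unitary conjugation. A uniform unit vector $\xi\in\mathbf C^n$ satisfies

$$\mathrm E(\xi^*X\xi)(\xi^*X'\xi)=\frac{\operatorname{tr}X\operatorname{tr}X'+\operatorname{tr}XX'}{n(n+1)}.$$

Hence

$$\mathrm EJ_G\le\frac{\mathrm E[\operatorname{tr}W\operatorname{tr}W^{-1}]+\mu}{n+1}. \tag{18}$$

Integrate by parts in the density of Proposition 2 along the vector field $(1-w_j)_j$. The boundary terms vanish because $n>\mu$. Using $d(d+|M-n-\mu|)=\mu(M-n)$, we obtain for every polynomial $\Phi$

$$\mathrm E\Bigl[\Phi\cdot\bigl((n-\mu)(\operatorname{tr}W^{-1}-\mu)-\mu(M-n)\bigr)\Bigr]=-\mathrm E\sum_j(1-w_j)\frac{\partial\Phi}{\partial w_j}.$$

The choice $\Phi=1$ gives $\mathrm E\operatorname{tr}W^{-1}=\mu(M-\mu)/(n-\mu)$. The choice $\Phi=\operatorname{tr}W$ shows that $\operatorname{tr}W$ and $\operatorname{tr}W^{-1}$ have nonpositive covariance. Since $\mathrm E\operatorname{tr}W=n\mu/M$, (18) yields

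$$\mathrm EJ_G\le\frac{\mu^2(M-\mu)}{M(n-\mu)}+\frac\mu n\le\Bigl(1+\frac1{n-\mu}+\frac1\mu\Bigr)J_G^*.$$

This suffices when $\mu>\sqrt{n-\mu}$. ■

### B.4 Theorem 3 and Corollary 2

Put

$$\ell=\frac sM=\frac1M\mathrm E\operatorname{tr}G_S(G_S+\lambda I)^{-1}.$$

Then $0\le\ell<\min(p,\gamma)$, and

$$c=\frac{1-\ell}{p-\ell},\qquad\operatorname{tr}B=\frac{M(\gamma-\ell)}\lambda,\qquad\operatorname{tr}F=\mu(a+c\lambda).$$

Let $\rho=\operatorname{tr}F/(\mu(\det F)^{1/\mu})\ge1$. Keeping this factor in the first step of (15) gives $(\gamma-\ell)(1/z+c)\ge\rho c\gamma$. Equivalently,

$$\kappa(\ell):=\frac{\gamma-\ell}z-\frac{\ell(1-\ell)}{p-\ell}=\frac{\phi(\ell)}{z(p-\ell)}\ \ge\ (\rho-1)c\gamma\ \ge\ 0. \tag{19}$$

Thus $\phi(\ell)\ge0$, so $\ell\le\ell_*$. This is (7).

By Proposition 3, the inequality $\ell\le\ell_*$ is Item 1 of Corollary 2 for $g(t)=t/(t+z)$. Constant and linear functions give equality. Proposition 4 then gives Item 1 in general.

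For Item 2, fix $z>0$ and put $Z(S)=\operatorname{tr}G_S(G_S+azI)^{-1}$. Then

$$\eta_S\ge\frac{\min(n,\mu)-Z(S)}z.$$

By eigenvalue interlacing, adding or removing one index changes $Z$ by at most $1$. In model (I), Proposition 1 gives $\operatorname{Var}Z\le M/2$, so $Z/M\le\ell_*+o(1)$ in probability.

The same holds in model (F). Indeed, adding or removing uniformly chosen indices couples the two models so that the sets differ in $o(M)$ indices with probability tending to one.

Finally, for the limiting parameters, $\ell_*\to u$ as $z\to0$, and

$$\frac{u-\ell_*}z=\frac{\ell_*(1-\ell_*)}{\max(p,\gamma_0)-\ell_*}\to\frac{u(1-u)}{|p-\gamma_0|}.\qquad■$$

### B.5 Theorem 4

Divide $A$ by $\sqrt a$, so that $a=1$ and $\lambda=z$. For fixed $z$, the root $\ell_*$ stays away from $p$ and $\gamma$. On $[0,\ell_*]$, the derivative of $\kappa$ is bounded and is at most $-1/z$. Hence

$$J_z/J_z^*\to1\iff\ell_*-\ell\to0\iff\kappa(\ell)\to0. \tag{20}$$

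**Step 1: Item 1 implies approximate tightness.** By (19) and (20), $\rho\to1$. Let $\xi_j$ be the eigenvalues of $F/(1+cz)$. Their mean is $1$, and the mean of $\xi_j-1-\log\xi_j$ is $\log\rho$. Since $(1-\xi)_+^2\le2(\xi-1-\log\xi)$,

$$\frac1\mu\sum_j|\xi_j-1|=\frac2\mu\sum_j(1-\xi_j)_+\le2\sqrt{2\log\rho}\to0.$$

As $c$ is bounded, $\|G-I\|_1=o(M)$. We may therefore assume the first part of (8) in both directions of the proof.

**Step 2: reduction to an isometry.** Let $U=AG^{-1/2}$, so that $P=UU^*$. Then

$$\|A-U\|_2^2=\operatorname{tr}(G^{1/2}-I)^2\le\|G-I\|_1=o(M).$$

Comparing the lengths of the rows gives

$$\sum_i(P_{ii}-\gamma)^2=o(M). \tag{21}$$

Also, $\|A_S^*A_S-U_S^*U_S\|_1\le2\sqrt\mu\,\|A-U\|_2=o(M)$ uniformly in $S$. By the resolvent identity, replacing $A$ with $U$ changes $\ell$ by $o(1)$.

We make this replacement. Lemma 1, (19) and (20) still apply, since they do not require rows of equal length. Now $G=I$, and (4) becomes

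$$V=M\kappa(\ell). \tag{22}$$

Define $t_i=\psi_i^*R_{S\setminus\{i\}}\psi_i$ for every $S$. This variable is independent of the event $i\in S$. Thus, using (13),

$$V=q\sum_i\mathrm E\frac{(t_i-\tau)^2}{1+t_i},\qquad\frac1{1+\tau}=\frac1M\sum_i\mathrm E\frac1{1+t_i},\qquad0\le t_i,\tau\le\frac1z. \tag{23}$$

Put $\Omega=UR_SU^*$ and $\beta=c/(1+cz)$, so that $1/(1+z)\le\beta\le1/z$. Since $\|B\|\le1/z$, inequality (5) gives

$$\|\mathrm E\Omega-\beta P\|_2^2\le V/z,\qquad\sum_{i,j}|\mathrm E\Omega_{ij}-\beta P_{ij}|^4\le V/z^3. \tag{24}$$

The second bound uses $\|B-\beta I\|\le1/z$. Finally, the Sherman–Morrison formula gives

$$\partial_l\Omega_{ij}=\begin{cases}-\Omega_{il}\Omega_{lj}/(1+t_l),&l\notin S,\\ \Omega_{il}\Omega_{lj}(1+t_l),&l\in S.\end{cases} \tag{25}$$

**Step 3: Item 1 implies Item 3.** By (20), (22) and (23), $V=o(M)$ and $\sum_i\operatorname{Var}t_i=o(M)$.

Fix $i\ne j$, and let $\Omega^0$ be the value of $\Omega$ at $S\setminus\{i,j\}$. Including $j$ decreases $t_i$ by $|\Omega^0_{ij}|^2/(1+\Omega^0_{jj})$. By (25), including $i$ or $j$ cannot increase $|\Omega_{ij}|$. Therefore

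$$\mathrm E[t_i\mid j\notin S]-\mathrm E[t_i\mid j\in S]\ \ge\ \frac{\mathrm E|\Omega_{ij}|^2}{1+1/z}\ \ge\ \frac{|\mathrm E\Omega_{ij}|^2}{1+1/z}.$$

Bessel's inequality for the orthonormal variables $(\mathbf 1_{j\in S}-p)/\sqrt{pq}$ gives

$$\operatorname{Var}t_i\ge\frac{pq}{(1+1/z)^2}\sum_{j\ne i}|\mathrm E\Omega_{ij}|^4.$$

Summing over $i$ and using (24), we obtain $\sum_{i\ne j}|P_{ij}|^4=o(M)$.

**Step 4: Item 3 implies $V=o(M)$ for large $z$.** Let $z\ge64$, let $C$ denote absolute constants, and put

$$\Theta=\sum_{i\ne j}\mathrm E|\Omega_{ij}|^4.$$

By (25), $|\partial_l\Omega_{ij}|\le2|\Omega_{il}||\Omega_{lj}|$. The entry $\Omega_{ii}$ equals $t_i$ if $i\notin S$, and $t_i/(1+t_i)$ otherwise. Hence $|\partial_lt_i|\le8|\Omega_{il}|^2$ for $l\ne i$, while $\partial_it_i=0$. Proposition 1 gives $\sum_i\operatorname{Var}t_i\le32\Theta$.

Put $\chi_0(t)=t/(1+t)$ and $\chi(t)=qt+p\chi_0(t)$. Then $\mathrm E\Omega_{ii}=\mathrm E\chi(t_i)$, and $1/4\le\chi_0'\le\chi'\le1$ on $[0,1]$. Let $t$ denote $t_i$ with $i$ chosen uniformly and independently of $S$. By (23), $\mathrm E\chi_0(t)=\chi_0(\tau)$. Consequently,

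$$
\begin{aligned}
V&\le M\,\mathrm E(t-\tau)^2\le16M\operatorname{Var}\chi_0(t)\le16M\operatorname{Var}\chi(t)\\
&\le16\sum_i\mathrm E(\chi(t_i)-\beta\gamma)^2\le16\bigl(32\Theta+2V/z+o(M)\bigr).
\end{aligned}
$$

The last step uses (21) and (24). Since $z\ge64$,

$$V\le C\Theta+o(M). \tag{26}$$

Let $Y$ be the matrix with entries $|\Omega_{ij}|^2$. It is symmetric and nonnegative with row sums at most $z^{-2}$, so $\|Y\|\le z^{-2}$. Split it into its diagonal part $Y_0$ and its off-diagonal part $Y_1$. Then $\mathrm E\|Y_1\|_2^2=\Theta$, and $Y^2-Y_0^2=YY_1+Y_1Y_0$. Hence

$$\sum_{i\ne j}\bigl((Y^2)_{ij}\bigr)^2\le4z^{-4}\|Y_1\|_2^2.$$

Since $\Gamma(\Omega_{ij})\le4(Y^2)_{ij}$, inequality (10) gives

$$\sum_{i\ne j}\mathrm E|\Omega_{ij}-\mathrm E\Omega_{ij}|^4\le Cz^{-4}\Theta.$$

Combining this with (24) and (8), we find

$$\Theta\le Cz^{-4}\Theta+Cz^{-3}V+o(M).$$

Together with (26), this shows that $\Theta=o(M)$ and $V=o(M)$ for every fixed $z$ above an absolute constant.

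**Step 5: extension to every $z>0$.** The function $\ell(z)=M^{-1}\mathrm E\operatorname{tr}G_S(G_S+zI)^{-1}$ is holomorphic and bounded by $1$ on $\operatorname{Re}z>0$. Thus the functions

$$(\gamma-\ell(z))(p-\ell(z))-z\ell(z)(1-\ell(z))$$

form a locally bounded holomorphic sequence there. By Step 4, (19) and (22), they tend to zero for all large real $z$. By Vitali's theorem, they tend to zero for every $z>0$.

Since $p-\ell\ge p-\ell_*$ is bounded away from zero, $\kappa(\ell)\to0$. Now (20) gives Item 2, which trivially implies Item 1. ■

### B.6 Theorem 5

For the design (9), $|K(x_i,x_j)|^2$ is the discrete Fourier transform, at $i-j$, of the function that counts differences in $\bar\Lambda$. One of these functions is constant away from zero exactly when the other is. Item 1 follows from Theorem 1.

Since $P_{ij}=K(x_i,x_j)/M$, Parseval's identity gives

$$\frac1M\sum_{i\ne j}|P_{ij}|^4=\frac{M\mathcal E-\mu^4}{M^4}=\frac{\mathcal E}{M^3}-\gamma^4.$$

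Item 2 follows from Theorem 4.

For Item 3, suppose that such designs exist. By continuity, we may perturb the points to make them distinct. Then $G$ is invertible, and (8) holds.

Order the points cyclically and fix $b\in(1,1/\gamma_0)$. At least $(1-1/b)M$ of the consecutive gaps are at most $2\pi b/M$. For such a gap $\delta$ and large $M$,

$$\frac{|K(x_i,x_{i+1})|}M=\frac{\sin(\mu\delta/2)}{M\sin(\delta/2)}\ge\frac{\sin(\pi b\gamma)}{\pi b},$$

which is bounded away from zero. On the other hand, pairing with a cyclic shift with unimodular entries gives

$$\sum_i\Bigl|P_{i,i+1}-\frac{K(x_i,x_{i+1})}M\Bigr|\le\|P-AA^*/M\|_1=\|I-G/M\|_1=o(M).$$

Thus $M^{-1}\sum_i|P_{i,i+1}|$ is bounded away from zero. By Hölder's inequality, this contradicts the second part of (8). ■
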